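# ASP(Q) programs with weak constraints: Exact complexity for every quantifier prefix

Claude

*Autonomous unpublished manuscript*

**Abstract.** In ASP$^w$(Q), quantifiers range over the optimal answer sets of logic programs with weak constraints. Cuteri, Mazzotta and Ricca determined the complexity of normal programs with two quantifiers and left longer prefixes open. We settle the problem for propositional, aggregate-free programs and every fixed prefix. Each subprogram may independently be normal or disjunctive, and may have a bounded number of weak constraints, unit-weight ones, or arbitrary ones. In every case we prove that coherence, brave reasoning and cautious reasoning are complete for explicit classes. In particular, coherence of existential programs with $n\ge2$ alternating quantifiers is $\Sigma^P_n$-complete for normal subprograms and $\Sigma^P_{n+1}$-complete for disjunctive ones. We also classify all these fragments under any fixed bound $w\ge 11$ on incidence treewidth. There, disjunction has no effect, while unit weights and binary weights can lead to different levels of the polynomial hierarchy.

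## 1 Introduction

Answer Set Programming (ASP) describes the solutions of a combinatorial problem as the answer sets of a logic program (Gelfond and Lifschitz 1991). Two extensions widen its scope. Weak constraints attach costs to answer sets (Buccafurri et al. 2000), and ASP(Q) adds quantifiers over answer sets (Amendola et al. 2019). The language ASP$^w$(Q) combines them (Mazzotta et al. 2024). Its *local* weak constraints restrict a quantifier to optimal answer sets, and its *global* weak constraints rank the solutions of the whole program.

An optimality test contains a universal quantifier, so the prefix alone does not determine the complexity of a program. For normal existential programs with $n$ quantifiers, Mazzotta et al. showed that coherence is $\Sigma^P_n$-hard and belongs to $\Sigma^P_{n+1}$. Cuteri et al. (2026) closed this gap for $n=2$. Whatever the second quantifier, coherence is $\Sigma^P_2$-complete ($\Pi^P_2$-complete for universal programs) and brave reasoning is $\Delta^P_3$-complete. They left arbitrary numbers of quantifiers as future work.

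This paper gives the classification for all fixed prefixes, for propositional programs without aggregates. We also specify, for each subprogram separately, whether it may use disjunction and which weak constraints it may contain. A single pass over this specification yields the class for which coherence is complete. It is a class $\Sigma^P_k$ or $\Pi^P_k$, one of $\Delta^P_2,\Delta^P_3,\Theta^P_2,\Theta^P_3$, or a level of the Boolean hierarchy over NP or $\Sigma^P_2$. We obtain matching results for brave and cautious reasoning.

Moreover, we determine how much of this hardness remains at bounded treewidth, where programs with a fixed prefix and no weak constraints are tractable. With local weak constraints, every level of the polynomial hierarchy (PH) occurs. For treewidth bounds $w\ge11$ we compute the exact level of each fragment, and we identify the fragments that our algorithm solves in polynomial time.

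## 2 Background

### 2.1 Answer Set Programming

**Syntax.** All programs are propositional and have no aggregates. A literal is an atom $a$ or its negation ${\sim}a$. A rule has the form $h_1\vee\dots\vee h_s\leftarrow l_1,\dots,l_m$, with atoms $h_i$ and literals $l_j$. It is *normal* if $s\le1$, and a *hard constraint* if $s=0$. A *weak constraint* has the form $\leftarrow^\omega l_1,\dots,l_m\ [v@l,\vec t\,]$, where the weight $v$ and the level $l$ are integers in binary. Its *tuple* is $(v,l,\vec t\,)$.

A program $P$ is a finite set of rules and weak constraints, and $at(P)$ is its set of atoms. For a set $Y$ of atoms, $choice(Y)$ consists of the rules $y\leftarrow{\sim}\bar y$ and $\bar y\leftarrow{\sim}y$ for $y\in Y$, with fresh atoms $\bar y$.

A set of weak constraints has

- *budget* $m\in\mathbb N$ if it has at most $m$ elements;
- budget $\mathsf u$ if all its weights and levels equal 1;
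- budget $\mathsf b$ in all cases.

The empty set has every budget. We order budgets by $0<1<\dots<\mathsf u<\mathsf b$. The sum $\beta+\gamma$ is the usual one for integers, and is $\max(\beta,\gamma)$ otherwise.

**Semantics.** An answer set of $P$ is a set $M$ of atoms that is a minimal model of the Gelfond–Lifschitz reduct of the rules of $P$ with respect to $M$. Let $ws(P,M)$ be the set of tuples of the weak constraints of $P$ whose bodies hold in $M$. The cost of $M$ at a level is the total weight of these tuples at that level. Costs are compared lexicographically, highest level first. We write $AS(P)$ for the answer sets and $OptAS(P)$ for those of least cost.

Costs can be expressed by single integers. Let a set $W$ of weak constraints use the levels $l_0<l_1<\cdots$, and let $D$ be one plus the sum of its absolute weights. Give the tuple $(v,l_j,\vec t\,)$ the value $vD^j$, and let $val_W(V)$ be the total value of a set $V$ of tuples. Comparing costs is then the same as comparing values.

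A *$\beta$-length* is a function $t(N)$, computable in time polynomial in $N$, that equals $m$ if $\beta=m$, is $O(\log N)$ if $\beta=\mathsf u$, and is polynomially bounded if $\beta=\mathsf b$.

**Observation 1.** *For each budget $\beta$ there is a $\beta$-length $t$ with the following property. If $W$ has budget $\beta$ and is part of an instance of size $N$, there is a polynomial-time map $ord_W$ from sets of tuples of $W$ to $\{0,\dots,2^{t(N)}-1\}$ that orders them exactly as $val_W$ does.*

For $\beta=m$, count the distinct subset sums smaller than $val_W(V)$. For $\mathsf u$, take $|V|$. For $\mathsf b$, add an offset to $val_W$.

### 2.2 ASP with Quantifiers

An ASP$^w$(Q) program has the form
$$\Pi=\Box_1P_1\cdots\Box_nP_n:C:C^\omega .$$
Here $\Box_i\in\{\exists,\forall\}$, the $P_i$ are programs, $C$ is a stratified normal program with hard constraints, and $C^\omega$ is a set of weak constraints over $at(P_1)$. It is *existential* if $\Box_1=\exists$, and *universal* otherwise.

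Let $fix_P(M)=\{a\leftarrow\ \mid a\in M\}\cup\{\leftarrow a\mid a\in at(P)\setminus M\}$. The *residual* $\Pi_M$ is
$$\Box_2(P_2\cup fix_{P_1}(M))\,\Box_3P_3\cdots\Box_nP_n:C$$
if $n>1$. If $n=1$, it is the ordinary program $C\cup fix_{P_1}(M)$, which is coherent if it has an answer set. This can be tested in polynomial time.

An existential (universal) program $\Pi$ is *coherent* if $\Pi_M$ is coherent for some (every) $M\in OptAS(P_1)$. For existential $\Pi$, the sets $M\in OptAS(P_1)$ with $\Pi_M$ coherent are its *quantified answer sets*, denoted $QAS(\Pi)$. The *optimal* ones have least cost in $QAS(\Pi)$ with respect to $P_1\cup C^\omega$. *Brave* (*cautious*) *reasoning* asks whether a given atom belongs to some (every) optimal quantified answer set.

A *block* is a maximal run of equal quantifiers. We write $alt(p)$ for the number of blocks of $\Box_1\cdots\Box_{p-1}$, so $alt(1)=0$.

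In reductions, programs have a set $X$ of *input atoms*, which occur in no rule head. We identify a bit string $x$ of length $|X|$ with a subset of $X$. Then $P[x]$ is $P$ together with $a\leftarrow$ for $a\in x$ and $\leftarrow a$ for $a\in X\setminus x$. Likewise, $\Pi[x]$ is $\Pi$ with $P_1$ replaced by $P_1[x]$. An input may also be a tuple of strings of prescribed lengths.

### 2.3 Complexity Classes

Completeness refers to polynomial-time many-one reductions. The classes $\Delta^P_{k+1}$ and $\Theta^P_{k+1}$ consist of the problems decidable in polynomial time with, respectively, polynomially and logarithmically many queries to a $\Sigma^P_k$ oracle. The level $\mathrm{BH}_{2q-1}(\Sigma^P_k)$ of the Boolean hierarchy (Cai et al. 1988) consists of the languages
$$L_1\cup(L_3\setminus L_2)\cup\dots\cup(L_{2q-1}\setminus L_{2q-2}),\qquad L_1\subseteq\dots\subseteq L_{2q-1}\text{ all in }\Sigma^P_k .$$
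For $k\ge1$ put
$$\mathcal K_k(m)=\mathrm{BH}_{2^{m+1}-1}(\Sigma^P_k),\qquad \mathcal K_k(\mathsf u)=\Theta^P_{k+1},\qquad \mathcal K_k(\mathsf b)=\Delta^P_{k+1}.$$
Thus $\mathcal K_k(0)=\Sigma^P_k$, and $\Sigma^P_k\cup\Pi^P_k\subseteq\mathcal K_k(\beta)\subseteq\Delta^P_{k+1}$ for $\beta\neq0$.

A *$\beta$-relation* is a set $R$ of triples $(x,c,o)$ with $0\le c<2^{t(|x|)}$ and $o\in\{0,1\}$, for some $\beta$-length $t$. Define
$$Min(R)=\{x\mid \text{for some }c,\ (x,c,1)\in R\text{ and no }(x,c',o')\in R\text{ has }c'<c\}.$$

The following two lemmas restate classical techniques. The first follows Krentel (1988) and Wagner (1990), and the second uses the saturation method of Eiter and Gottlob (1995). Both are proved in Appendix A.

**Lemma 1.** *A language is in $\mathcal K_k(\beta)$ if and only if it equals $Min(R)$ for some $\beta$-relation $R\in\Sigma^P_k$.*

**Lemma 2.** *Let $r\in\{1,2\}$ and let $R\in\Sigma^P_r$ be a set of pairs $(x,y)$. Given the lengths of $x$ and $y$ in unary, one can construct in polynomial time a program $G\supseteq choice(Y)$ such that the projections onto $Y$ of the answer sets of $G[x]$ are exactly the $y$ with $(x,y)\in R$. The program $G$ has no weak constraints and is normal if $r=1$.*

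## 3 Complexity Results for ASP$^w$(Q)

We first define the fragments and the two quantities that determine their complexity.

**Definition 1 (Signature).** A *signature* is a sequence $\sigma=(\Box_i,r_i,\beta_i)_{i=1}^n$ of quantifiers $\Box_i$, numbers $r_i\in\{1,2\}$ and budgets $\beta_i$. A *$\sigma$-program* has prefix $\Box_1\cdots\Box_n$, its subprogram $P_i$ is normal whenever $r_i=1$, and the weak constraints of $P_i$ have budget $\beta_i$.

**Definition 2 (Level).** Define numbers $k_n,\dots,k_1$ from right to left, and call position $i$ *critical* if $\beta_i\ne0$ and $k_i=r_i$. Put $k_n=r_n$ and, for $i<n$,
$$k_i=\max(r_i,\ k_{i+1}+\delta_i),\qquad \delta_i=\begin{cases}1&\text{if }\Box_i\ne\Box_{i+1}\text{ or }i+1\text{ is critical},\\0&\text{otherwise.}\end{cases}$$
Let $k(\sigma)=k_1$. Let $e(\sigma)=\beta_1$ if position 1 is critical, and $e(\sigma)=0$ otherwise.

Intuitively, optimization matters only at a critical position. Elsewhere it is absent, or the rest of the program is already hard enough to absorb the optimality test. Also, a critical position preceded by an alternation costs one level, not two.

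To treat both quantifiers together, call $M$ *winning* if $\Box_1=\exists$ and $\Pi_M$ is coherent, or $\Box_1=\forall$ and $\Pi_M$ is incoherent. Let $Win(\sigma)$ be the set of $\sigma$-programs with a winning $M\in OptAS(P_1)$. This is the coherence problem for existential $\sigma$, and its complement for universal $\sigma$. We write $\sigma'$ for $\sigma$ without its first position, so $k(\sigma')=k_2$.

**Theorem 1 (Membership).** *For every signature $\sigma$, $Win(\sigma)\in\mathcal K_{k(\sigma)}(e(\sigma))$.*

*Proof.* We use induction on $n$ and first show that
$$\text{deciding whether $M$ is winning is in }\Sigma^P_{k_1}.\tag{1}$$
For $n=1$ this takes polynomial time. For $n>1$, $\Pi_M$ is a $\sigma'$-program, because $fix$ adds only normal rules. If $\delta_1=0$, then $e(\sigma')=0$, and $M$ is winning iff $\Pi_M\in Win(\sigma')$. By induction this test is in $\Sigma^P_{k_2}$. If $\delta_1=1$, then $Win(\sigma')$ and its complement are both in $\Delta^P_{k_2+1}\subseteq\Sigma^P_{k_2+1}$. Since $k_1\ge k_2+\delta_1$, (1) follows.

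Testing $M\in AS(P_1)$ is in P if $r_1=1$ and in coNP if $r_1=2$. Hence it is in $\Sigma^P_{k_1}$, and testing $M\in OptAS(P_1)$ is in $\Pi^P_{r_1}$.

(Position 1 is not critical.) Either $\beta_1=0$ or $r_1<k_1$. In both cases, testing $M\in OptAS(P_1)$ is in $\Sigma^P_{k_1}$. Guessing $M$ and using (1) gives $Win(\sigma)\in\Sigma^P_{k_1}$.

(Position 1 is critical.) Put $ord(M)=ord_{P_1}(ws(P_1,M))$. Let $(\Pi,c,o)\in R$ iff there is $M\in AS(P_1)$ such that $ord(M)=c$ and, in case $o=1$, $M$ is winning. By (1) and Observation 1, $R$ is a $\beta_1$-relation in $\Sigma^P_{k_1}$. As $Win(\sigma)=Min(R)$, Lemma 1 applies. ∎

For the lower bounds, let atoms $c_0,\dots,c_{t-1}$ represent the number $c=\sum_j2^jc_j$. To *charge* bit $j$ means to add the weak constraint $\leftarrow^\omega c_j\ [2^j@1,j]$. Under budget $\mathsf u$ we add instead $\leftarrow^\omega c_j\ [1@1,j,h]$ for $1\le h\le2^j$. If $t$ is a $\beta$-length, charging all bits takes polynomial time and respects budget $\beta$.

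**Theorem 2 (Hardness).** *Let $\sigma$ be a signature and $L\in\mathcal K_{k(\sigma)}(e(\sigma))$. Given $N$ in unary, one can construct in polynomial time a $\sigma$-program $\Pi$ such that, for all $x$ of length $N$, $x\in L$ iff $\Pi[x]\in Win(\sigma)$.*

*Proof.* We use induction on $n$. The first case includes $n=1$.

(Case $k_1=r_1$.) Here $e(\sigma)=\beta_1$. By Lemma 1, $L=Min(R)$ for a $\beta_1$-relation $R\in\Sigma^P_{r_1}$. Apply Lemma 2 with $y=(c,o)$, and let $P_1$ be the resulting program $G$ with all bits of $c$ charged. Leave $P_2,\dots,P_n$ empty. Let $C=\{\leftarrow{\sim}o\}$ if $\Box_1=\exists$, and $C=\{\leftarrow o\}$ otherwise.

A quantifier over an empty subprogram has exactly one choice. So $M$ is winning iff $o\in M$. Some optimal answer set of $P_1[x]$ contains $o$ iff $x\in Min(R)$.

(Case $k_1>r_1$.) Here $n>1$, $e(\sigma)=0$ and $k_1=k_2+\delta_1$. We write $L=\{x\mid\exists y\ (x,y)\in S\}$, with $y$ of a prescribed polynomial length, and choose a $\sigma'$-program $\Pi'$ with inputs $(x,y)$ as follows.

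- If $\delta_1=0$, let $y$ be empty and apply the induction hypothesis to $S=L$.
- If $\Box_1\ne\Box_2$, take $S\in\Pi^P_{k_2}$. Apply the induction hypothesis to the complement of $S$, which is in $\Sigma^P_{k_2}\subseteq\mathcal K_{k_2}(e(\sigma'))$.
- Otherwise $\Box_1=\Box_2$ and position 2 is critical. Take $S\in\Pi^P_{k_2}\subseteq\mathcal K_{k_2}(\beta_2)$ and apply the induction hypothesis to $S$.

Let $Y$ be the atoms representing $y$, and obtain $\Pi$ by putting $\Box_1\,choice(Y)$ in front of $\Pi'$. The residual of $\Pi[x]$ after choosing $y$ is $\Pi'[x,y]$, apart from facts and constraints on unused atoms. In all three cases this choice is winning iff $(x,y)\in S$. ∎

**Theorem 3 (Completeness).** *Fix a signature $\sigma$. Coherence of $\sigma$-programs is complete for $\mathcal K_{k(\sigma)}(e(\sigma))$ if $\Box_1=\exists$, and for $\mathrm{co}\text{-}\mathcal K_{k(\sigma)}(e(\sigma))$ if $\Box_1=\forall$.*

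*Proof.* Combine Theorems 1 and 2. ∎

For reasoning over optimal quantified answer sets, the global budget is added to $e(\sigma)$.

**Theorem 4 (Brave and cautious reasoning).** *Fix an existential signature $\sigma$ and a budget $\gamma$. For $\sigma$-programs in which $C^\omega$ has budget $\gamma$, brave reasoning is complete for $\mathcal K_{k(\sigma)}(e(\sigma)+\gamma)$. Cautious reasoning is complete for the complementary class.*

*Proof.* (Membership.) It suffices to decide whether a literal $\lambda$ holds in some optimal quantified answer set. Let $o(M)$ be the truth value of $\lambda$ in $M$, and put
$$g(M)=ord_{C^\omega}\big(ws(C^\omega,M)\setminus ws(P_1,M)\big)<2^t,$$
where $t$ is a $\gamma$-length. All members of $QAS(\Pi)$ have the same cost with respect to $P_1$. Hence the optimal ones are those minimizing $g$. We describe a relation $R$ by listing the pairs $(c,o)$ that it associates with $(\Pi,\lambda)$.

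If position 1 is not critical, the proof of Theorem 1 shows that testing $M\in QAS(\Pi)$ is in $\Sigma^P_{k_1}$. Take the pairs $(g(M),o(M))$ for $M\in QAS(\Pi)$. The problem is then $Min(R)$.

If position 1 is critical, take the pairs

- $(2^t\,ord(M)+2^t-1,\ 0)$ for every $M\in AS(P_1)$;
- $(2^t\,ord(M)+g(M),\ o(M))$ for every winning $M\in AS(P_1)$.

A pair with least $c$ can only come from an optimal answer set of $P_1$. If $QAS(\Pi)=\emptyset$, no such pair has $o=1$. Otherwise, the pairs of the second kind that attain the least $c$ are exactly those of the optimal quantified answer sets. Again the problem is $Min(R)$.

In both cases $R$ is an $(e(\sigma)+\gamma)$-relation in $\Sigma^P_{k_1}$, so Lemma 1 applies.

(Hardness.) Let $L=Min(R)$ for an $(e(\sigma)+\gamma)$-relation $R\in\Sigma^P_{k_1}$.

If $k_1=r_1$, then $e(\sigma)=\beta_1$. Take the rules of $P_1$ from Lemma 2, and leave $P_2,\dots,P_n$ and $C$ empty. If $\beta_1$ and $\gamma$ are integers, charge the $\beta_1$ most significant bits of $c$ in $P_1$ and the other $\gamma$ bits in $C^\omega$. Otherwise, charge all bits on a side whose budget equals $\beta_1+\gamma$.

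If $k_1>r_1$, apply the second case of Theorem 2 to the language $R$, with inputs $(x,c,o)$. The resulting $P_1$ has no weak constraints. Turn $o$ and the bits of $c$ into choice atoms of $P_1$, and charge all bits in $C^\omega$.

In both constructions, the optimal quantified answer sets of $\Pi[x]$ project onto the pairs $(c,o)$ with $(x,c,o)\in R$ and $c$ least. So $x\in L$ iff $o$ is a brave consequence, and this holds iff $\bar o$ is not a cautious consequence. ∎

When all $r_i$ are equal, the level has a closed form.

**Corollary 1.** *Let $r_i=r$ for all $i$, and let the prefix have $B$ blocks.*

1. *If some position of the last block, other than its first, has nonzero budget, then $k(\sigma)=B+r$. Otherwise $k(\sigma)=B+r-1$.*
2. *If $n\ge2$ and all budgets are nonzero, coherence is $\Sigma^P_{r+alt(n)}$-complete for existential programs and $\Pi^P_{r+alt(n)}$-complete for universal ones. For existential programs with unrestricted $C^\omega$, brave and cautious reasoning are $\Delta^P_{r+alt(n)+1}$-complete.*

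*Proof.* Moving left from position $n$, the level equals $r$ until the first step with $\delta_i=1$. From then on it exceeds $r$, so no further position is critical and the level grows only at alternations. That first step lies inside the last block exactly under the condition in (1). In (2), we have $k_{n-1}=r+1$, there remain $alt(n)-1$ alternations, and $e(\sigma)=0$. ∎

For $n\ge2$ alternating quantifiers starting with $\exists$, coherence is thus $\Sigma^P_n$-complete for normal programs and $\Sigma^P_{n+1}$-complete for disjunctive ones.

The theorems of Cuteri et al. (2026) are the case $n=2$, $r=1$ of part (2). Theorem 4 also refines that case. For normal programs with prefix $\exists\exists$ and unrestricted $C^\omega$, brave reasoning is $\Delta^P_2$-complete if $P_2$ has no weak constraints. It is $\Delta^P_3$-complete as soon as $P_2$ may have one.

## 4 Programs of Bounded Treewidth

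The *incidence graph* of $\Pi$ has a vertex for each atom, each tuple, and each occurrence of a rule or weak constraint. Rules and weak constraints are adjacent to their atoms, and each weak constraint is also adjacent to its tuple. The treewidth of $\Pi$ is the treewidth of this graph. Under a treewidth bound, the role of $k(\sigma)$ is taken by
$$d(\sigma)=\max\big(\{0\}\cup\{alt(p)\mid\beta_p=\mathsf b\}\cup\{alt(p)-1\mid\beta_p=\mathsf u\}\big).$$

### 4.1 Membership

We use the automata form of Courcelle's theorem for monadic second-order logic (MSO), which follows from Arnborg et al. (1991) and Bodlaender (1996).

> Fix $w$ and a finite relational vocabulary. From a structure of treewidth at most $w$, one can compute in linear time a binary tree $T$, labelled over a finite alphabet, in which the elements of the structure are represented by distinct leaves. For every MSO formula $\psi(Z_1,\dots,Z_s)$ there is a deterministic bottom-up finite tree automaton, computable from $\psi$ and $w$, that accepts $T$ with its leaves marked by membership in $Z_1,\dots,Z_s$ iff $\psi(Z_1,\dots,Z_s)$ holds.

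**Lemma 3.** *Fix $w$ and a signature $\sigma$ with $d(\sigma)=0$. For $\sigma$-programs of treewidth at most $w$, coherence is in P. If $\sigma$ is existential, so are brave and cautious reasoning, with unrestricted $C^\omega$.*

*Proof.* If $n=1$, append an empty subprogram with budget 0. Let $p\ge2$ be the last position with budget $\mathsf u$, or let $p=2$ if no position after the first has this budget. Since $d(\sigma)=0$, only position 1 can have budget $\mathsf b$, and $\Box_1=\dots=\Box_{p-1}$. All positions after $p$ have integer budgets.

*Step 1: formulas.* Regard $\Pi$ as a structure on its incidence graph. Unary predicates identify the kinds of vertices and the subprograms. Binary predicates describe heads, positive and negative bodies, and tuples. Being a minimal model of a reduct is expressible in MSO.

Hence there is an MSO formula $\alpha_j(M_{j-1},M_j,V_j)$ saying that $M_j$ is an answer set of $P_j$ with all earlier atoms fixed according to $M_{j-1}$, and that $V_j=ws(P_j,M_j)$. For $j=1$ the first argument is omitted. We abbreviate $val_{P_j}$ to $val_j$.

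If $\beta_j=m$ is an integer, name the at most $m$ tuples of $P_j$ by unary predicates. The preorder that $val_j$ induces on their subsets is one of finitely many, and it can be found in polynomial time. Given this preorder, optimality of $M_j$ is expressible in MSO. We can therefore select, from a fixed finite list, an MSO formula $\chi(M_p)$ saying that the residual after $M_p$ is coherent (if $\Box_p=\exists$) or incoherent (if $\Box_p=\forall$).

*Step 2: winning answer sets.* With $\min\emptyset=\infty$, define
$$\mu_j(M_{j-1})=\min\{val_j(V)\mid\exists M\ \alpha_j(M_{j-1},M,V)\}\qquad(2\le j\le p),$$
$$\mu^*(M_{p-1})=\min\{val_p(V)\mid\exists M\ (\alpha_p(M_{p-1},M,V)\wedge\chi(M))\}.$$
Call a marking $(M_1,V_1,\dots,M_{p-1},V_{p-1})$ *good* if

1. $\alpha_j$ holds for all $j<p$;
2. $val_j(V_j)=\mu_j(M_{j-1})$ for $2\le j<p$;
3. the statement $\mu^*(M_{p-1})=\mu_p(M_{p-1})<\infty$ is true if $\Box_p=\Box_1$, and false otherwise.

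The statement in condition 3 says that some optimal choice at position $p$ satisfies $\chi$. As the first $p-1$ quantifiers agree, $M_1$ is a winning answer set of $P_1$ iff it extends to a good marking.

*Step 3: records.* Each $V_j$ ranges over sets of tuples of $P_j$. For $j\ge2$ the set $S_j$ of their values has polynomial size, because $\beta_j\ne\mathsf b$.

Consider one of the minima above, taken at position $j$, and let $\mathcal A$ be the automaton for $\alpha_j$ (or for $\alpha_p\wedge\chi$). Given the marking of $M_{j-1}$ below a node $v$ of $T$, define a table $\tau_v$. For a state $s$ of $\mathcal A$, the entry $\tau_v(s)$ is the least value of $V$ over all markings of $(M,V)$ below $v$ that lead $\mathcal A$ to $s$ at $v$.

At an inner node with children $v_1,v_2$, the entry $\tau_v(s)$ is the minimum of $\tau_{v_1}(s_1)+\tau_{v_2}(s_2)$ over the transitions at $v$ from $(s_1,s_2)$ to $s$. At the root, the least entry of an accepting state is the required minimum. There are at most $(|S_j|+1)^{|\mathcal A|}$ possible tables, which is a polynomial number.

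The *record* of a marking below $v$ consists of these tables, the states of the automata for $\alpha_1,\dots,\alpha_{p-1}$, and the partial sums $val_j(V_j)$ for $2\le j<p$. There are polynomially many records. The record at an inner node is computable from those at its children, and the record at the root determines whether the marking is good.

*Step 4: dynamic programming.* For each node and each attainable record, compute the least partial sum $val_1(V_1)$ over the markings with that record. Since values add up over the leaves, this can be done bottom-up by combining all pairs of records of the children. The numbers are stored in binary and are not part of the records, so the computation takes polynomial time.

We obtain the least cost of a winning answer set of $P_1$. The same procedure with $\alpha_1$ alone gives the least cost of any answer set of $P_1$. Then $\Pi\in Win(\sigma)$ iff these costs are finite and equal.

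For reasoning about a literal $\lambda$, add to the marking the MSO-definable set $V^*=ws(P_1\cup C^\omega,M_1)$, and add the state of its automaton to the record. Minimize lexicographically the triple consisting of $val_1(V_1)$, $val_{P_1\cup C^\omega}(V^*)$, and the indicator that $\lambda$ is false in $M_1$. This triple also adds up over the leaves. The literal holds in some optimal quantified answer set iff $\Pi$ is coherent and the least triple of a good marking ends in 0. ∎

**Theorem 5 (Membership).** *Fix $w\ge1$ and $\sigma$ with $d=d(\sigma)\ge1$. On programs of treewidth at most $w$, $Win(\sigma)$ is in $\Sigma^P_d$. For existential $\sigma$ and global budget $\gamma$, brave reasoning and the complement of cautious reasoning are in $\mathcal K_d(\gamma)$.*

*Proof.* Let the first $d$ blocks end at position $q-1$. A position $p\ge q$ with budget $\mathsf b$ has $alt(p)\le d$, so $p=q$. A position $p>q$ with budget $\mathsf u$ has $alt(p)\le d+1$, so $\Box_q=\dots=\Box_{p-1}$. Thus the suffix of $\sigma$ from position $q$ is empty or satisfies the hypothesis of Lemma 3.

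Facts and one-literal constraints only attach leaves to the incidence graph, so residuals have treewidth at most $w$. Coherence of the residual after $M_{q-1}$ is therefore in P.

Optimality of each choice $M_j$ can also be tested in polynomial time. Apply Lemma 3 to the one-quantifier program $\exists P_j':C'$, where $P_j'$ is $P_j$ with the earlier atoms fixed, and $C'$ consists of one-literal constraints that accept only $M_j$.

Hence $Win(\sigma)$ is expressed by $d$ alternating blocks of polynomially bounded quantifiers, starting with an existential block, with polynomial-time guards and matrix. So it is in $\Sigma^P_d$. For existential $\sigma$, so is the test $M\in QAS(\Pi)$. The non-critical case of the membership proof of Theorem 4 now gives the remaining claims. ∎

### 4.2 Hardness

The lower bounds rest on the fact that weak constraints can compare two sums without connecting their summands in the incidence graph. Write $[E]$ for the truth value of a conjunction $E$. A *form* is a sum $\sum_ha_h[E_h]$, where each $a_h$ is a nonnegative integer and each $E_h$ has at most two literals. Zero terms are dropped, and an empty $E_h$ gives a constant.

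**Definition 3 (Equality test).** For forms $A$ and $B$, the program $eq(A,B)$ consists of $choice(\{f,g\})$, for fresh atoms $f,g$, and of one weak constraint for each term in the expansion of
$$[f](2A+1)+[{\sim}f]\,2B+[g](2B+1)+[{\sim}g]\,2A .$$
The weight of each weak constraint is the coefficient of its term. All have level 1, and their tuples are pairwise distinct.

Once the atoms of $A$ and $B$ are fixed, $eq(A,B)$ has exactly one optimal answer set. It contains $f$ iff $A<B$, and $g$ iff $B<A$. So the quantifier in front of $eq(A,B)$ is irrelevant. The program $C_{=}=\{\leftarrow f;\ \leftarrow g\}$ then checks $A=B$, and $C_{\ne}=\{\leftarrow{\sim}f,{\sim}g\}$ checks $A\ne B$. If the coefficients are polynomially bounded, we can meet budget $\mathsf u$ by replacing each weak constraint with unit-weight copies that have distinct tuples.

**Definition 4 (Selector).** A *selector* over $\{0,\dots,N-1\}$ consists of the rules
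$$z_0\leftarrow,\qquad s_{N-1}\leftarrow z_{N-1},\qquad s_i\leftarrow z_i,{\sim}z_{i+1},\qquad z_{i+1}\leftarrow z_i,{\sim}s_i\qquad(0\le i<N-1).$$

Its answer sets are $\{z_0,\dots,z_i,s_i\}$ for $0\le i<N$, so it selects exactly one index.

**Theorem 6 (Hardness).** *Let $d=d(\sigma)\ge1$. On normal $\sigma$-programs of treewidth at most 11, $Win(\sigma)$ is $\Sigma^P_d$-hard. For existential $\sigma$ and global budget $\gamma$, brave reasoning and the complement of cautious reasoning are $\mathcal K_d(\gamma)$-hard on these programs.*

*Proof.* Let $Q_h$ be the quantifier of block $h$. Consider formulas $\Phi=Q_1X_1\cdots Q_dX_d\,\psi$, where $\psi=\varphi$ if $Q_d=\exists$, $\psi=\neg\varphi$ if $Q_d=\forall$, and $\varphi$ is a CNF with three literals per clause. Their truth is $\Sigma^P_d$-complete if $Q_1=\exists$, and $\Pi^P_d$-complete otherwise (Stockmeyer 1976; Wrathall 1976). Let the variables be $x_0,\dots,x_{N-1}$, and let clause $j$ be $l_{j1}\vee l_{j2}\vee l_{j3}$.

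We construct a program that is coherent iff $\Phi$ is true. Let $p$ be a position at which the maximum defining $d$ is attained. For $h\le d$, put $choice(X_h)$ at the first position of block $h$. All these positions precede $p$. Subprograms that are not mentioned are empty.

(Case $\beta_p=\mathsf b$ and $alt(p)=d$.) We use the textbook reduction from 3-SAT to Subset Sum. For each clause $j$, add atoms $y_j,y_j'$ to $X_d$. Let $P_p=eq(A,B)$, where
$$A=\sum_j6^j\big([l_{j1}]+[l_{j2}]+[l_{j3}]+[y_j]+[y'_j]\big),\qquad B=\sum_j3\cdot6^j .$$
No carries occur in base 6. Hence $\varphi$ holds iff some choice of the new atoms gives $A=B$. Take $C=C_=$ if $Q_d=\exists$, and $C=C_{\ne}$ otherwise. The program is coherent iff $\Phi$ is true.

(Case $\beta_p=\mathsf u$ and $alt(p)=d+1$.) Block $d+1$ also begins before $p$. At its first position put four disjoint selectors. One has atoms $s^0_j,z^0_j$ and selects a clause. The others have atoms $s^h_i,z^h_i$ for $h=1,2,3$, and each selects a variable.

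Let $i_{jh}$ be the index of the variable in $l_{jh}$, and let $v_{jh}\in\{0,1\}$ be the value that falsifies $l_{jh}$. Let $P_p=eq(A,B)$, where
$$A=\sum_{h=1}^3(2N)^{h-1}\sum_i\big(2i\,[s^h_i]+[s^h_i,x_i]\big),\qquad B=\sum_j[s^0_j]\sum_{h=1}^3(2N)^{h-1}(2i_{jh}+v_{jh}).$$
All coefficients are less than $8N^3$, so budget $\mathsf u$ can be met.

Compare the three digits of $A$ and $B$ in base $2N$. If clause $j$ is selected, then $A=B$ iff, for each $h$, selector $h$ picks $i_{jh}$ and that variable has value $v_{jh}$. Hence some selection gives $A=B$ iff $\varphi$ is false. If $Q_d=\exists$, the selection is universal and we take $C=C_{\ne}$. If $Q_d=\forall$, it is existential and we take $C=C_=$. Again the program is coherent iff $\Phi$ is true.

(Treewidth.) In the first case, start with a path of bags $\{f,g,a\}$, one for each $a\in X_1\cup\dots\cup X_d$. In the second case, start with the path of bags
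$$\{f,g,x_i\}\cup\{s^h_i,z^h_i,z^h_{i+1}\mid h=1,2,3\}\qquad(0\le i<N),$$
followed by the bags $\{f,g,s^0_j,z^0_j,z^0_{j+1}\}$. Atoms with an index out of range are omitted. In both cases, for each choice atom $a$, attach a bag $\{a,\bar a\}$ to a bag containing $a$.

Every rule or weak constraint has at most three atoms, and they lie in a common bag. Attach to that bag a new one containing these atoms, the rule or weak constraint, and its tuple if it has one. The result is a tree decomposition with at most 12 vertices per bag.

(Reasoning.) Let $L=Min(R)$ for a $\gamma$-relation $R\in\Sigma^P_d$. Given $x$, express $(x,c,o)\in R$ by a formula of the above form whose free variables are $o$ and the bits of $c$. Add these variables to $X_1$, apply the construction, and charge the bits of $c$ in $C^\omega$ using fresh tuples. The new weak constraints have one atom each, so the treewidth bound still holds. The quantified answer sets project onto the pairs $(c,o)$ with $(x,c,o)\in R$. As before, $x\in L$ iff $o$ is a brave consequence, and this holds iff $\bar o$ is not a cautious consequence. ∎

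### 4.3 Completeness

**Theorem 7 (Completeness).** *Fix a signature $\sigma$, a global budget $\gamma$ and $w\ge11$, and let $d=d(\sigma)$. For $\sigma$-programs of treewidth at most $w$ the following hold.*

1. *If $d=0$, coherence is in P. For existential $\sigma$, so are brave and cautious reasoning.*
2. *If $d\ge1$, coherence is $\Sigma^P_d$-complete for existential $\sigma$ and $\Pi^P_d$-complete for universal $\sigma$. For existential $\sigma$, brave reasoning is $\mathcal K_d(\gamma)$-complete and cautious reasoning is $\mathrm{co}\text{-}\mathcal K_d(\gamma)$-complete.*

*Proof.* Combine Lemma 3 with Theorems 5 and 6. ∎

The degree of the polynomial in Lemma 3 depends on $w$. The next result shows when this can be avoided, assuming $\mathrm{FPT}\ne\mathrm W[1]$.

**Proposition 1.** *Fix $\sigma$ with $d(\sigma)=0$, and take treewidth as the parameter. If $\beta_2,\dots,\beta_n$ are all integers, $Win(\sigma)$ is fixed-parameter tractable. Otherwise it is W[1]-hard.*

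*Proof.* In the first case, being a winning answer set is expressible in MSO, by Step 1 of Lemma 3. Step 4 then runs with automaton states as records, and their number depends only on $\sigma$ and $w$.

Otherwise $\beta_p=\mathsf u$ for some $p\ge2$. We reduce from $\kappa$-Clique, which is W[1]-complete (Downey and Fellows 1995). Take a loopless graph on $\{0,\dots,N-1\}$ with at least one edge. In $P_1$, use selectors to choose vertices $v_1,\dots,v_\kappa$ and, for each $i<j$, an ordered pair $(a_{ij},b_{ij})$ of adjacent vertices. Each selected number is a form in the selector atoms. Let $P_p$ be the union of the unit-weight tests $eq(Nv_i+v_j,\ Na_{ij}+b_{ij})$, each with its own test atoms and tuples. All other subprograms are empty.

The tests are optimized independently, and some selection passes all of them iff the graph has a $\kappa$-clique. Let $C$ derive an atom $bad$ from each atom $f$ or $g$ of a test. Add $\leftarrow bad$ to $C$ if $\Box_1=\exists$, and $\leftarrow{\sim}bad$ otherwise. The program is in $Win(\sigma)$ iff a $\kappa$-clique exists. Putting $bad$ and all test atoms into every bag of the selector paths gives treewidth $O(\kappa^2)$. ∎

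**Example 1.** In the table, $\Box^r_\beta$ stands for the position $(\Box,r,\beta)$. The entries give the complexity of coherence, and all entries other than P are completeness results.

| Signature | Unrestricted | Treewidth $\le w$, for fixed $w\ge11$ |
|---|---|---|
| $\exists^1_{\mathsf b}\,\forall^1_{\mathsf b}$ | $\Sigma^P_2$ | NP |
| $\exists^1_{\mathsf b}\,\exists^1_{\mathsf b}\,\exists^1_{\mathsf b}$ | $\Sigma^P_2$ | NP |
| $\exists^1_{\mathsf b}\,\forall^1_{\mathsf b}\,\exists^1_{\mathsf b}$ | $\Sigma^P_3$ | $\Sigma^P_2$ |
| $\exists^1_{\mathsf u}\,\forall^1_{\mathsf u}\,\exists^1_{\mathsf u}$ | $\Sigma^P_3$ | NP |
| $\exists^1_{0}\,\exists^2_{1}$ | $\Sigma^P_3$ | P |
| $\exists^2_{\mathsf b}\,\forall^1_{\mathsf u}$ | $\Delta^P_3$ | P |
| $\exists^1_{1}\,\exists^1_{0}$ | $\mathrm{BH}_3(\mathrm{NP})$ | P |

## 5 Related Work

Several entries of the classification in Section 3 were known. Amendola et al. (2019) treated normal programs without weak constraints. Buccafurri et al. (2000) obtained the $\Delta^P$ and $\Theta^P$ results for a single program. Besides the bounds recalled in the introduction, Mazzotta et al. (2024) proved completeness for special cases. These include coherence when the last subprogram has no weak constraints, and brave reasoning for alternating programs with only global weak constraints.

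The closest work is that of Cuteri et al. (2026). For alternating quantifiers, their membership proof lets the first quantifier guess an optimal answer set of a copy of $P_2$. The inclusion $\Delta^P_{k+1}\subseteq\Sigma^P_{k+1}$ plays the same role in the proof of Theorem 1. Theorems 3 and 4 extend their results to all fixed prefixes, to disjunction, and to all the placements and budgets of weak constraints considered here.

The MSO description of answer sets at bounded treewidth goes back to Gottlob et al. (2010). Dreier et al. (2023) study MSO with weight comparisons. They evaluate a fragment using records of weight bounds, which are related to the tables in Lemma 3, and they prove NP-hardness on trees of bounded depth for a larger fragment. Gima (2026) shows that model checking for an extension of MSO by optimality predicates is hard for every level of PH on trees of bounded depth. So it was known that optimality tests can defeat Courcelle's theorem. What Section 4 adds is a matching upper and lower bound for each ASP$^w$(Q) signature.

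## 6 Conclusion

We determined the complexity of coherence, brave reasoning and cautious reasoning for propositional, aggregate-free ASP$^w$(Q) programs of every fixed signature. This answers the complexity question left open by Cuteri et al. (2026). Without structural restrictions, local weak constraints matter only at critical positions, and after the first position one weak constraint has the same effect as arbitrarily many. At bounded treewidth, a bounded number of local weak constraints has no effect on the complexity, whereas unit-weight and binary-weight ones can each make coherence complete for any level of PH.

The constant 11 has not been optimized, and we leave open the exact complexity for smaller treewidth bounds. Programs with aggregates and non-ground programs are also outside the present classification.

## References

- Amendola, G., Ricca, F., and Truszczyński, M. 2019. Beyond NP: Quantifying over answer sets. *Theory Pract. Log. Program.* 19, 705–721.
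- Arnborg, S., Lagergren, J., and Seese, D. 1991. Easy problems for tree-decomposable graphs. *J. Algorithms* 12, 308–340.
- Bodlaender, H. L. 1996. A linear-time algorithm for finding tree-decompositions of small treewidth. *SIAM J. Comput.* 25, 1305–1317.
- Buccafurri, F., Leone, N., and Rullo, P. 2000. Enhancing disjunctive Datalog by constraints. *IEEE Trans. Knowl. Data Eng.* 12, 845–860.
- Cai, J., Gundermann, T., Hartmanis, J., Hemachandra, L., Sewelson, V., Wagner, K., and Wechsung, G. 1988. The Boolean hierarchy I: Structural properties. *SIAM J. Comput.* 17, 1232–1252.
- Cuteri, A., Mazzotta, G., and Ricca, F. 2026. 2-ASP(Q) programs with weak constraints: Complexity and efficient implementation. arXiv:2605.27338.
- Downey, R. G. and Fellows, M. R. 1995. Fixed-parameter tractability and completeness II: On completeness for W[1]. *Theor. Comput. Sci.* 141, 109–131.
- Dreier, J., Ganian, R., and Hamm, T. 2023. Approximate evaluation of quantitative second order queries. arXiv:2305.02056.
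- Eiter, T. and Gottlob, G. 1995. On the computational cost of disjunctive logic programming: Propositional case. *Ann. Math. Artif. Intell.* 15, 289–323.
- Gelfond, M. and Lifschitz, V. 1991. Classical negation in logic programs and disjunctive databases. *New Gener. Comput.* 9, 365–385.
- Gima, T. 2026. Extending Courcelle's theorem with optimality predicates. arXiv:2608.20175.
- Gottlob, G., Pichler, R., and Wei, F. 2010. Bounded treewidth as a key to tractability of knowledge representation and reasoning. *Artif. Intell.* 174, 105–132.
- Krentel, M. W. 1988. The complexity of optimization problems. *J. Comput. Syst. Sci.* 36, 490–509.
- Mazzotta, G., Ricca, F., and Truszczyński, M. 2024. Quantifying over optimum answer sets. *Theory Pract. Log. Program.* 24, 716–736.
- Stockmeyer, L. J. 1976. The polynomial-time hierarchy. *Theor. Comput. Sci.* 3, 1–22.
- Wagner, K. W. 1990. Bounded query classes. *SIAM J. Comput.* 19, 833–846.
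- Wrathall, C. 1976. Complete sets and the polynomial-time hierarchy. *Theor. Comput. Sci.* 3, 23–33.

## Appendix A Proofs of the Preliminary Lemmas

*Proof of Lemma 1.* (Case $\beta=m$.) Put $q=2^m$. Given $R$, let $L_0=\emptyset$ and, for $0\le c<q$,
$$L_{2c+1}=L_{2c}\cup\{x\mid(x,c,1)\in R\},\qquad L_{2c+2}=L_{2c+1}\cup\{x\mid(x,c,0)\in R\}.$$
These languages form a chain in $\Sigma^P_k$, and $Min(R)=\bigcup_c(L_{2c+1}\setminus L_{2c})$.

Conversely, given a chain $L_1\subseteq\dots\subseteq L_{2q-1}$, let $L_{2q}$ contain all strings. Put $(x,c,o)\in R$ iff $x\in L_{2c+2-o}$. Then $x\in Min(R)$ iff the least $j$ with $x\in L_j$ is odd, as required.

(Case $\beta\in\{\mathsf u,\mathsf b\}$.) Given $R$, binary search finds the least $c$, if there is one, with $O(t+1)$ queries to a $\Sigma^P_k$ oracle. One more query tests whether $(x,c,1)\in R$.

Conversely, let an oracle machine decide $L$. We may assume that, on every sequence of answers, it runs in polynomial time and asks exactly $t$ queries, for a $\beta$-length $t$. Read the $t$ bits of $c$, most significant first, as a sequence of answers, with 0 meaning yes. Put $(x,c,o)\in R$ iff this run outputs $o$ and every query answered yes belongs to the oracle. Then $R\in\Sigma^P_k$.

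The correct sequence $c^*$ occurs in $R$, and only with the correct output. A smaller $c$ first differs from $c^*$ by answering yes to a query whose true answer is no, so it does not occur. Hence $L=Min(R)$. ∎

*Proof of Lemma 2.* We use the formulas given by the Cook–Levin construction and its extension to PH (Stockmeyer 1976; Wrathall 1976).

For $r=1$, construct a CNF $\varphi$ such that $(x,y)\in R$ iff $\exists U\,\varphi(x,y,U)$. Let $G$ consist of $choice(Y\cup U)$ and, for each clause, a hard constraint forbidding that the clause is false.

For $r=2$, construct a DNF $\psi$ such that $(x,y)\in R$ iff $\exists U\forall V\,\psi(x,y,U,V)$. Let $G$ consist of $choice(Y\cup U)$ and the rules
$$v\vee\bar v\leftarrow,\quad v\leftarrow s,\quad\bar v\leftarrow s\quad(v\in V),\qquad s\leftarrow E^*\quad(E\text{ a term of }\psi),\qquad\leftarrow{\sim}s .$$
Here $E^*$ is obtained from $E$ by replacing $\neg v$ with $\bar v$ for $v\in V$, and $\neg a$ with ${\sim}a$ for all other atoms.

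Fix $x$, $y$ and an assignment to $U$. The only candidate answer set contains $s$ and all atoms $v,\bar v$. A smaller model of its reduct must omit $s$ and contain at least one of $v,\bar v$ for each $v\in V$. Keeping exactly one atom of each pair gives an assignment to $V$ that satisfies no term of $\psi$. Conversely, such an assignment gives a smaller model. So the candidate is an answer set iff $\forall V\,\psi$ holds. ∎
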